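# The Information Cost of Bernoulli and Gaussian Encoders in Variational Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of variational classifiers is stated for general stochastic encoders, while implementations use conditionally independent normal, log-normal or Bernoulli units. In this work, we study how much mutual information each type needs in order to replace a given encoder on all downstream tasks. If the given encoder carries $I$ nats, Bernoulli units with a Kullback-Leibler (KL) term of $cI$ reproduce it with total variation error arbitrarily close to $e^{-c}$. We prove that this error is optimal in the worst case for every product architecture with uniformly learnable units. Normal and log-normal encoders are much more expensive, even with input-dependent full covariances. To keep a fixed fraction of the cross-entropy gain on every label, they can need order $e^{I}$ nats, and we match this with an upper bound in terms of $\chi^2$-information. To reproduce the one-bit encoder that reveals a random coordinate of an $M$-bit input, they need $\Theta(M/\log^2M)$ nats.

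## 1 Introduction

A learned representation should keep what is useful about its input and little else. Variational classifiers pursue this goal by passing the input $X$ through a stochastic encoder and penalizing its mutual information with the output $U$. Vera, Rey Vega and Piantanida (2020) support this penalty with a generalization bound whose main term is $\sqrt{I(X;U)}\log(n)/\sqrt n$. Their theory concerns general encoders. Their experiments use units that are independent given $X$, and replace $I(X;U)$ by a sum of one KL divergence per unit. Three noise models are treated side by side: normal, log-normal, and the Bernoulli units of a Restricted Boltzmann Machine (RBM).

We ask whether these models are interchangeable. *Given an arbitrary encoder $V$, how much information must an encoder of each type carry in order to replace $V$, whichever label is to be predicted afterwards?* This is the relevant requirement when the encoder is built before the task is known, as the RBM is in those experiments.

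### 1.1 Our Contributions

Loosely stated (see Theorems 1–3), the worst-case answers are as follows, where $I=I(X;V)$.

| Goal | Bernoulli units | Normal or log-normal units |
|---|---|---|
| Keep half of the cross-entropy gain on every label | $O(I)$ | $\Theta(\chi^2(X;V))$, which can be of order $e^I$ |
| Reproduce $V$ within total variation $\varepsilon<1/2$ | $I\log(1/\varepsilon)$, with optimal constant | Unbounded, even for $I=\log2$ |

The upper bounds hold for the KL term used in training. The lower bounds hold for the true mutual information, so no better prior or estimator can avoid them.

The constructions are short, and the lower bounds are our main contribution. They share one idea. A few independent outputs of a product or Gaussian encoder can be recombined into many weakly correlated outputs with exactly the right law, without knowing $X$. Decoding all of them reveals a great deal about $X$, so the few original outputs must have been informative.

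### 1.2 Related Literature

The Information Bottleneck (IB) of Tishby et al. (1999) optimizes over all encoders. Its connection with generalization has been examined by Shamir et al. (2010), Kawaguchi et al. (2023) and Sefidgaran et al. (2023), among others. These works ask what follows from small information. We ask which noise models can achieve it.

The closest work on expressive power is Montúfar (2015), who shows that one hidden layer of independent Bernoulli units approximates every Markov kernel between binary cubes. The resource there is the number of units, and an active unit identifies the input up to one bit. Theorem 1 is a universal approximation theorem with the optimal information cost.

In channel simulation, $I+O(\log(I+2))$ nats suffice when common randomness is available (Harsha et al., 2010; Li and El Gamal, 2018). In that setting a ratio $1-1/e$ relates shared-randomness and non-signaling strategies (Oufkir et al., 2024). The units of a product encoder share no randomness, even with one another, and to our knowledge their cost has not been studied.

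Several of our tools have earlier sources. Poissonization and the distinction between Gaussian and Poisson experiments are classical (Le Cam, 1986). Sample amplification uses sufficient statistics and coordinatewise shuffling to create new samples (Axelrod et al., 2022). Our choice of a hard label uses the envelope method of Witsenhausen and Wyner (1975). It is followed by a second-order argument like the one behind the $\chi^2$ characterization of less noisy channels (Makur and Polyanskiy, 2018).

Section 2 gives the model and Section 3 states the results. Section 4 examines the assumptions, Section 5 returns to the three architectures, and Section 6 concludes. The main proofs are in Appendices A and B, and the standard facts they use are in Appendix C.

#### Notation and Conventions

Logarithms are natural and $[M]=\{1,\dots,M\}$.

| Symbol | Meaning |
|---|---|
| $X$, $Y$ | Input and label |
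| $V$, $U$ | Target encoder and its replacement |
| $I$, $H$, $\mathrm{KL}$, $\mathrm{TV}$ | Mutual information, entropy, KL divergence, total variation |
| $\chi^2(X;V)$ | $\mathbb E\sum_v(q(v\mid X)-q(v))^2/q(v)$, where $q(v)=\mathbb P(V=v)$ |
| $R(U)$ | KL term of a product encoder |
| $\delta(U,V)$ | Deficiency of $U$ with respect to $V$ |

## 2 Definitions

### 2.1 The Learning Model

The model has three elements. All spaces are standard Borel.

1. **Source model.** The input $X$ has a fixed law. A *label* is any finite-valued variable $Y$ that is conditionally independent of all encoder outputs given $X$.

2. **Representation model.** An encoder is a Markov kernel $q_{U|X}$, which we identify with its output $U$. Its cross-entropy risk with a decoder $Q$ is $\mathbb E[-\log Q(Y|U)]$. The decoder induced by the encoder attains the minimum $H(Y|U)$. Thus $I(Y;U)$ is the *cross-entropy gain* of $U$ over the best constant predictor.

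3. **Classes of encoders.** A *product encoder* has finitely many units $U_1,\dots,U_d$ that are independent given $X$. With priors $\tilde q_t$, its KL term is
$$R(U)=\sum_{t=1}^d\mathbb E\,\mathrm{KL}\big(q_{U_t|X}(\cdot|X)\,\|\,\tilde q_t\big)\ \ge\ I(X;U).$$
Bernoulli, normal and log-normal encoders are product encoders with units of that type. A *Gaussian encoder* is any encoder with $q_{U|X}(\cdot|x)=\mathcal N(\mu(x),\Sigma(x))$, where $\Sigma(x)\succeq0$ need not be diagonal. Since we compare noise models, the width $d$ and the dependence of the parameters on $x$ are unrestricted.

**Definition 1.** The deficiency of $U$ with respect to $V$ is
$$\delta(U,V)=\inf_F\ \mathbb E\,\mathrm{TV}\big(\mathbb E[F(U)|X],\ q_{V|X}(\cdot|X)\big),$$
where $F$ maps each $u$ to a law on the alphabet $\mathcal V$ of $V$.

This is Le Cam's deficiency averaged over the input. For every label and every loss with values in $[0,1]$, the best risk from $U$ exceeds the best risk from $V$ by at most $\delta(U,V)$.

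### 2.2 Connections with Related Results

For a fixed label, the IB curve is $\mathrm{IB}(r)=\sup\{I(Y;V):I(X;V)\le r\}$. Variational training restricts this problem twice: it allows only product encoders, and it charges $R$ in place of $I$. Theorem 1(a) with $c=1$ shows that Bernoulli encoders with $R(U)\le r$ still reach $(1-1/e)\,\mathrm{IB}(r)$, up to an arbitrarily small error, for every source and rate.

## 3 Information-Theoretic Bounds on the Cost of an Encoder

**Assumptions 1.**

1. The target $V$ takes finitely many values, each with positive probability.
2. $\mathcal P$ is a class of product encoders with *uniformly learnable units*. This means that there is a sequence $\varepsilon_L\to0$ with the following property. For each encoder in $\mathcal P$ and each unit $t$, some estimator $\hat q_t$ based on $L$ independent draws from $q_{U_t|X}(\cdot|x)$ satisfies $\mathbb E\,\mathrm{TV}(\hat q_t,q_{U_t|X}(\cdot|x))\le\varepsilon_L$ for all $x$.

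All lower bounds use the same target. Let $X$ be uniform on $[K]^M$, with $K,M\ge2$, and let $J$ be independent and uniform on $[M]$. The *$(K,M)$-probe* reveals one random coordinate:
$$V=(J,X_J),\qquad I(X;V)=\log K,\qquad\chi^2(X;V)=K-1.$$

**Theorem 1 (Bernoulli units are optimal).** Let $c,\varepsilon>0$.

(a) For every $V$ there is a Bernoulli encoder $U$ such that
$$R(U)\le c\,I(X;V),\qquad\delta(U,V)\le e^{-c}+\varepsilon,$$
and $I(Y;U)\ge(1-e^{-c})I(Y;V)-\varepsilon$ for every label $Y$.

(b) Let $V$ be the $(K,M)$-probe, with $K$ and $M$ sufficiently large in terms of $c$, $\varepsilon$ and $(\varepsilon_L)$. Then every $U\in\mathcal P$ with $I(X;U)\le c\,I(X;V)$ satisfies
$$\delta(U,V)\ge e^{-c}-\varepsilon.$$

**Theorem 2 (Gaussian encoders pay $\chi^2$-information).**

(a) For every $V$ and $\kappa\in(0,1)$ there is a normal encoder $U$ with standard normal prior such that
$$R(U)=\frac{8\kappa}{(1-\kappa^2)^2}\,\chi^2(X;V)$$
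and $I(Y;U)\ge\kappa I(Y;V)$ for every label $Y$.

(b) Let $V$ be the $(K,K^2)$-probe, $\kappa\in(0,1]$ and $\Delta\ge0$. If a Gaussian encoder satisfies $I(Y;U)\ge\kappa\,(I(Y;V)-\Delta)$ for every label $Y$, then
$$I(X;U)\ge\kappa\big(e^{\,I(X;V)-26-C\Delta}-1\big),$$
where $C$ is a universal constant.

**Theorem 3 (Gaussian cost of one bit).** Let $V$ be the $(2,M)$-probe.

(a) For $\varepsilon\in(0,1)$ and $M\ge M_0(\varepsilon)$, some normal encoder with standard normal prior has $\delta(U,V)\le\varepsilon$ and $R(U)\le8\log^2(2/\varepsilon)\,M/\log^2M$.

(b) If $\gamma>0$ and a Gaussian encoder has $\delta(U,V)<\frac12-\gamma$, then
$$I(X;U)\ge\frac{\gamma^4M}{1000\,(2+\log^2M)}.$$

The proofs are in Appendices A and B. Some features of these bounds deserve comment.

- **The KL term.** Theorem 1(a) charges $R(U)$, while Theorem 1(b) charges only $I(X;U)$, and the two match. In the worst case the variational bound therefore costs nothing, and the whole loss comes from the architecture.
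- **The slack $\Delta$.** The failure in Theorem 2(b) is not confined to labels of vanishing information. Take $\Delta=\log K/(2C)$. Every Gaussian encoder with $I(X;U)<\kappa(e^{-26}\sqrt K-1)$ then has a label with $I(Y;V)>I(X;V)/(2C)$ and $I(Y;U)<\kappa I(Y;V)$. The constants are not optimized, and the proof gives $C=41472$.
- **The threshold $1/2$.** In Theorem 3, deficiency $1/2$ is achieved by guessing, with no information. Any fixed improvement requires all of the entropy of $X$, up to a factor $O(\log^2M)$.

## 4 Assessing the Assumptions

### 4.1 About the Finite Target Alphabet

No bound above depends on $|\mathcal V|$. A general $V$ with $I(X;V)<\infty$ has, for each $\varepsilon'>0$, a finite quantization $V'$ with $I(X;V|V')\le\varepsilon'$. Then $I(Y;V')\ge I(Y;V)-\varepsilon'$ for all labels. Redrawing $V$ from its law given $V'$ shows that $\delta(V',V)\le\sqrt{\varepsilon'/2}$, by Pinsker's inequality. Quantization increases neither $I$ nor $\chi^2$. Hence Theorem 1(a) holds unchanged for such $V$, and Theorem 2(a) holds, with its cost as an upper bound, up to an arbitrarily small additive error.

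### 4.2 About Learnable Units

Some restriction on the units is necessary, since $V$ is itself a product encoder with one unit. Ours is mild. Units with a bounded number of values are learned by their empirical law. A normal unit is learned by plugging in the sample mean and variance. The expected error tends to zero and, by affine equivariance, is the same for all nondegenerate parameters. A log-normal unit is learned after taking logarithms. Thus $\mathcal P$ can contain all encoders of any width that combine these types.

## 5 Consequences for the Three Architectures

### 5.1 Normal and Log-Normal Encoders

Coordinatewise exponentiation turns a normal encoder and its prior into log-normal ones. It preserves $I$, $R$ and $\delta$. Theorems 2 and 3 therefore apply equally to the normal variational classifier and to the log-normal encoders of Information Dropout (Achille and Soatto, 2018).

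### 5.2 RBM Encoders

The separation already occurs for logits that are affine in the input.

**Corollary 1.** For each $K$ there are an input law and an RBM encoder $U'$ with $R(U')\le1+\log K$ and the following property. Every normal or log-normal encoder with $I(Y;U)\ge\frac12I(Y;U')$ for all labels has $I(X;U)\ge\frac14(e^{-27}K-1)$.

*Proof.* Apply Appendix A.1 to the $(K,K^2)$-probe with $c=1$. Each unit fires with a fixed probability when $x_j=k$, for one pair $(j,k)$, and otherwise does not fire. This is a limit of sigmoid units with logits $b+w\mathbb 1\{x_j=k\}$, which are affine in the one-hot code of $x$. On finite alphabets, $R$ and $I(Y;\cdot)$ are continuous in the encoder, uniformly in $Y$. So some RBM encoder has $R(U')\le1+\log K$ and $I(Y;U')\ge\frac12(I(Y;V)-1/C)$ for all $Y$. Apply Theorem 2(b) with $\kappa=1/4$ and $\Delta=1/C$. ∎

## 6 Summary and Concluding Remarks

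Bernoulli units replace any encoder at a constant multiple of its information, and their worst-case deficiency $e^{-c}$ cannot be improved by other learnable units. Normal and log-normal units have no guarantee of this kind.

The lower bounds require one encoder to serve all tasks, and they do not address a single label known in advance. The upper bounds use unrestricted decoders rather than a soft-max layer. Finally, we have proved that $e^{-c}$ is optimal for deficiency only. For cross-entropy, taking $Y=V=X$ shows that the guaranteed fraction cannot exceed $\min(c,1)$, and its exact value between $1-e^{-c}$ and $\min(c,1)$ remains open.

## Appendix A Proof of Theorem 1

Part (a) is a Poissonization. For part (b), $L$ copies of $U$ can identify only about $cL$ coordinates of $X$. Recombining their units would identify many more if decoding relied on several units jointly, or if one unit succeeded often. Successful decoding is therefore essentially a union of independent rare events whose probabilities sum to at most $c$.

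In all lower bounds, $\mathbf U=(U^1,\dots,U^L)$ denotes copies of $U$ that are independent given $X$. Since the coordinates of $X$ are independent, every label satisfies
$$\sum_jI(X_j;Y,\mathbf U)\le I(X;Y,\mathbf U)\le I(X;Y)+L\,I(X;U).\tag{1}$$
Let $\mathcal C(x)=\{(j,x_j):j\in[M]\}$ be the set of correct symbols. For a decoder $F=(F_v)_{v\in\mathcal V}$, write $\bar F_v=\mathbb E[F_v(U)|X=x]$. Then
$$1-\mathrm{TV}\big(\bar F,q_{V|X}(\cdot|x)\big)=\sum_{v\in\mathcal C(x)}\min(\bar F_v,1/M).\tag{2}$$

### A.1 The Construction

Given $X=x$, let $N_{v,i}$, for $(v,i)\in\mathcal V\times[m]$, be independent Poisson variables with means $c\,q(v|x)/m$. Put $U_{v,i}=\min(N_{v,i},1)$. Obtain the priors in the same way from the means $c\,q(v)/m$. Data processing and the formula for the divergence between Poisson laws give
$$R(U)\le c\,\mathbb E\sum_v\Big[q(v|X)\log\frac{q(v|X)}{q(v)}-q(v|X)+q(v)\Big]=c\,I(X;V).$$

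The total count is Poisson with mean $c$, independently of $(X,Y)$. When it is positive, the symbol of a uniformly chosen point has law $q(\cdot|X)$. Hence $\delta(N,V)\le e^{-c}$ and $I(Y;N)\ge(1-e^{-c})I(Y;V)$.

Each $N_{v,i}-U_{v,i}$ is a nonnegative integer with mean at most $c^2/(2m^2)$, so its entropy is $O(m^{-2}\log m)$. Thus $\mathbb P(N\ne U)$ and $H(N|U)$ vanish as $m\to\infty$. Part (a) follows from $\delta(U,V)\le\delta(N,V)+\mathbb P(N\ne U)$ and $I(Y;U)\ge I(Y;N)-H(N|U)$. ∎

### A.2 Counting and Recombining

**Lemma 1.** Let $w_v\in[0,1]$ be functions of $\mathbf U$ with $\sum_vw_v\le N<K$. Then
$$\mathbb E\sum_{v\in\mathcal C(X)}w_v\le\frac{L\,I(X;U)+1}{\log(K/N)}.$$

*Proof.* Put $s=\log(K/N)$, and let $X'$ be a copy of $X$ independent of $\mathbf U$. Since $e^{sw}-1\le we^s$ on $[0,1]$,
$$\mathbb E\Big[e^{s\sum_{v\in\mathcal C(X')}w_v}\Big|\mathbf U\Big]=\prod_j\Big(1+\frac1K\sum_k(e^{sw_{(j,k)}}-1)\Big)\le e^{Ne^s/K}=e.$$
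Apply Fact 1 and (1) with a constant label. ∎

For a bounded function $h$, define its *recombination* as
$$\hat h=L^{-d}\sum_{l_1,\dots,l_d\in[L]}h(U_1^{l_1},\dots,U_d^{l_d}).$$
Condition on $X=x$. Then $\mathbb E\hat h=\mathbb Eh$. Two independent uniform index vectors agree in each position independently with probability $1/L$. In the decomposition of Fact 2 this gives $\mathbb E\hat h^2=\sum_SL^{-|S|}\mathbb Eh_S^2$. With $W(h)=\sum_t\mathrm{Var}\,\mathbb E[h|U_t]\le\mathrm{Var}\,h$, we obtain
$$\mathrm{Var}\,\hat h\le\frac{\mathrm{Var}\,h}L,\qquad\mathrm{Var}\,\hat h\le\frac{W(h)}L+\frac{\mathrm{Var}\,h}{L^2}.\tag{3}$$

Fix $\gamma\in(0,1/2)$ and choose the following parameters in order.

1. Put $\tau=\gamma^3$ and $\zeta=\gamma\tau^2/4$.
2. Choose $L\ge1/\zeta$ so that $\beta:=4/(L\tau^2)$ satisfies $\beta+\varepsilon_L\le\gamma\zeta/2$.
3. Put $N_1=2L/\tau$ and $N_2=2(c+1)L/(\gamma^2\zeta)$.
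4. Choose $\eta>0$ with $L\eta\le\gamma\tau^4/8$ and $\eta\le\tau^2/(4N_2)$.
5. Take $M\ge1/(\gamma\eta)$. With $N=\max(N_1,2N_2/(\tau\zeta))$, take $K>N$ so large that $(cL\log K+1)/\log(K/N)\le(c+\gamma)L$.

Fix $U\in\mathcal P$ with $I(X;U)\le c\log K$, and a decoder $F$. Below we condition on $X=x$ and write $\mathbb E_X$ for the final average over $x$. Let $q_t$ be the conditional law of $U_t$, and put
$$\mathcal A=\{v\in\mathcal C(x):\bar F_v\le\eta\},\qquad D(x)=\mathbb E\sum_{v\in\mathcal A}\min(1,N_1\hat F_v).$$
Since $\hat F$ is a probability vector, Lemma 1 gives
$$\mathbb E_XD(X)\le(c+\gamma)L.\tag{4}$$

### A.3 Successes Due to One Unit

Say that a value $z$ of unit $t$ *marks* $v$ if $v$ is the first element of $\mathcal A$, in a fixed order, with $\mathbb E[F_v(U)|U_t=z]\ge\tau$. Define
$$p_t=\mathbb P(U_t\text{ marks some symbol}),\qquad\Lambda(x)=\sum_tp_t,\qquad\pi_v=\sum_t\mathbb P(U_t\text{ marks }v).$$
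Since $\eta\le\tau/2$, we have $\pi_v\tau^2/4\le W(F_v)\le\bar F_v$. Therefore
$$\pi_v\le4\eta/\tau^2\le1/N_2,\qquad\sum_v\pi_v^2\le16\eta/\tau^4.\tag{5}$$

Let $\hat F^{t,z}$ be the recombination of $F$ with unit $t$ held at $z$. It depends only on the copies of the other units, and $\hat F=\frac1L\sum_l\hat F^{t,U_t^l}$. By (3) and Chebyshev's inequality,
$$\mathbb P\big(\hat F^{t,z}_v<\tau/2\big)\le\beta\quad\text{whenever }z\text{ marks }v.\tag{6}$$

**Lemma 2.** $\mathbb E_X\Lambda(X)\le(c+2\gamma)/(1-\gamma)$.

*Proof.* Call $(t,l)$ successful if $z=U_t^l$ marks a symbol $v$ and $\hat F_v^{t,z}\ge\tau/2$. In that case $N_1\hat F_v\ge1$. By (6), the expected number of successful indices is at least $(1-\beta)L\Lambda$.

The variables $U_t^l$ are independent. By (5), the expected number of unordered pairs of them that mark the same symbol is at most $\frac12L^2\sum_v\pi_v^2\le\gamma L$. The number of distinct symbols obtained is at least the number of successes minus the number of such pairs. Thus $D\ge(1-\beta)L\Lambda-\gamma L$. Use (4) and $\beta\le\gamma$. ∎

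### A.4 Successes Due to Several Units

For $v\in\mathcal A$, let $h_v=F_v(U)\,\mathbb 1\{\text{no unit marks a symbol}\}$ and $m_v=\mathbb Eh_v\le\eta$.

**Lemma 3.** $\mathbb E_X\sum_{v\in\mathcal A}m_v\le\gamma(c+2)$.

*Proof.* We have $0\le\mathbb E[h_v|U_t]\le\tau$ for every $t$. So $\ell=\sum_t(\mathbb E[h_v|U_t]-m_v)$ is a sum of independent centered terms bounded by $\tau$. Its variance is $W=W(h_v)\le\eta\le\tau^2$, and hence $\mathbb E\ell^4\le3W^2+\tau^2W\le4\tau^2W$. Hölder's inequality gives
$$W=\mathbb E[h_v\ell]\le m_v^{3/4}(4\tau^2W)^{1/4},$$
so $W\le2\gamma^2m_v$. Since $\sum_vm_v\le1$, (3) yields
$$\sum_v\mathbb E\hat h_v^2\le\eta+2\gamma^2/L+1/L^2\le4\gamma^2/L.$$

For $y\ge0$ and $a\ge1/N_1$ we have $y\le a\min(1,N_1y)+y^2/(4a)$. Apply this with $a=\gamma/L$ and $y=\hat h_v\le\hat F_v$. Summing gives $\sum_vm_v\le\gamma D/L+\gamma$, and (4) finishes the proof. ∎

### A.5 No Unit Succeeds Often

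Call $x$ *bad* if $p_t>\gamma$ for some $t$.

**Lemma 4.** $X$ is bad with probability at most $\gamma$.

*Proof.* Define the following functions of $\mathbf U$:
$$s_t=\frac1L\sum_l\big\|\hat F^{t,U_t^l}-\hat F\big\|_2^2,\qquad\mathcal T=\{t:s_t\ge\zeta\},$$
$$w_v=\min\Big(1,\ N_2\sum_{t\in\mathcal T}\hat q_t\{z:\hat F_v^{t,z}\ge\tau/2\}\Big),$$
where $\hat q_t$ is computed from $U_t^1,\dots,U_t^L$. Fact 2 on the uniform space $[L]^d$ gives $\sum_ts_t\le1$, so $|\mathcal T|\le1/\zeta$. A probability vector has at most $2/\tau$ entries of size at least $\tau/2$. Hence $\sum_vw_v\le2N_2/(\tau\zeta)$, and Lemma 1 applies to $w$.

Fix a bad $x$ and a unit with $p_t>\gamma$. Keep only the coordinates in $\mathcal A$ in the definition of $s_t$. Jensen's inequality and (3) give
$$\mathbb Es_t\ge\sum_{v\in\mathcal A}\Big(\mathbb E\big(\hat F_v^{t,U_t^1}\big)^2-\mathbb E\hat F_v^2\Big)\ge\gamma\tau^2-\eta-\frac1L\ge2\zeta.$$
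Since $s_t\le1$, it follows that $\mathbb P(t\in\mathcal T)\ge\zeta$.

The sets $B_v=\{z:z\text{ marks }v,\ \hat F_v^{t,z}\ge\tau/2\}$ are disjoint, and $q_t(B_v)\le1/N_2$ by (5). On the event $t\in\mathcal T$,
$$\sum_{v\in\mathcal A}w_v\ge N_2\sum_v\min\big(q_t(B_v),\hat q_t(B_v)\big)\ge N_2\Big(\sum_vq_t(B_v)-\mathrm{TV}(\hat q_t,q_t)\Big).$$
By (6), the nonnegative variable $p_t-\sum_vq_t(B_v)$ has mean at most $\beta$. Therefore
$$\mathbb E\sum_{v\in\mathcal A}w_v\ge N_2(\gamma\zeta-\beta-\varepsilon_L)\ge(c+1)L/\gamma.$$
By Lemma 1, the average of the left side over all $x$ is at most $(c+1)L$. ∎

We can now finish. At most $1/\eta$ correct symbols lie outside $\mathcal A$, so the right side of (2) is at most
$$\gamma+\sum_{v\in\mathcal A}\bar F_v\ \le\ \gamma+\sum_{v\in\mathcal A}m_v+1-\prod_t(1-p_t).$$
If $x$ is not bad, the product is at least $e^{-\Lambda/(1-\gamma)}$. Lemmas 2–4 and the concavity of $1-e^{-s}$ give
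$$\delta(U,V)\ge\exp\Big(-\frac{c+2\gamma}{(1-\gamma)^2}\Big)-\gamma(c+4).$$
Taking $\gamma$ small proves Theorem 1(b). ∎

## Appendix B Proofs of Theorems 2 and 3

### B.1 Recombining Gaussian Outputs

Let $U$ be a Gaussian encoder and $L\ge2$. Take $\theta$ uniform on the unit sphere of $\{\theta\in\mathbb R^L:\sum_l\theta_l=0\}$, and put $a_l=1/L+\sqrt{1-1/L}\,\theta_l$. Then $\sum_la_l=\sum_la_l^2=1$. In this appendix the recombination of a bounded function $h$ is
$$\hat h=\mathbb E_\theta\,h\Big(\sum_la_lU^l\Big).$$

**Lemma 5.** Conditionally on $X=x$, the following hold.

(i) $\mathbb E\hat h=\mathbb Eh$ and $\mathrm{Var}\,\hat h\le\mathrm{Var}(h)/L$.

(ii) If $\mathbb Eh\ge1/2$, then $\mathbb P(|\hat h|\ge1/8)\ge6^{-4}-1600\,\mathrm{Var}(h)/L^2$.

(iii) If $0\le h\le1$, $\mathbb Eh\le1/M$ and $L\ge1+\log^2M$, then $\mathbb E\hat h^2\le2e^3/M^2$.

*Proof.* Write $U^l=\mu+\Sigma^{1/2}Z^l$ with independent standard Gaussian vectors $Z^l$. Then $\sum_la_lU^l=\mu+\Sigma^{1/2}\sum_la_lZ^l$. For independent $\theta,\theta'$, the vectors $\sum_la_lZ^l$ and $\sum_la'_lZ^l$ are standard Gaussian with correlation
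$$\rho=1/L+(1-1/L)\,\xi,\qquad\xi=\langle\theta,\theta'\rangle.$$
Fact 4 gives $\mathbb E\rho=\mathbb E\rho^2=1/L$ and $\mathbb E\rho^4\le(1/L+\sqrt{2/L})^4\le25/L^2$.

Let $h_{(k)}$ be the Hermite component of degree $k$ of $z\mapsto h(\mu+\Sigma^{1/2}z)$. By Fact 3,
$$\mathbb E\hat h^2=\sum_{k\ge0}\mathbb E[\rho^k]\,\mathbb Eh_{(k)}^2.$$
Since $|\rho|\le1$, this proves (i).

For (ii), split $\hat h=h'+h''$ by recombining the degrees $k\le3$ and $k\ge4$ separately. Then $h'$ is a polynomial of degree at most 3 in Gaussian variables, with $\mathbb Eh'^2\ge1/4$. Fact 3 and the Paley–Zygmund inequality give $\mathbb P(|h'|\ge1/4)\ge(3/4)^2\,9^{-3}=6^{-4}$. Also $\mathbb Eh''^2\le25\,\mathrm{Var}(h)/L^2$, so $\mathbb P(|h''|>1/8)\le1600\,\mathrm{Var}(h)/L^2$.

For (iii), hypercontractivity gives
$$\mathbb E\hat h^2\le\mathbb E\,M^{-2/(1+|\rho|)}\le M^{-2}e^{2\log M/L}\,\mathbb Ee^{2|\xi|\log M}.$$
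Here $2\log M\le L$, and the last expectation is at most $2e^2$ by Fact 4. ∎

### B.2 Proof of Theorem 2(a)

Put $t=(1+\kappa)/2$, $\lambda=\kappa/t^2\le1$ and $s^2=\lambda/(1-t)^2$. With independent standard normal $Z_v$, let
$$U_v=s\,\frac{q(v|X)-q(v)}{\sqrt{q(v)}}+Z_v,\qquad v\in\mathcal V.$$
Then $R(U)=s^2\chi^2(X;V)/2$, which is the stated value.

Fix a label value $y$. Put $r(v)=\mathbb P(V=v|Y=y)/q(v)$, $\varphi(r)=r\log r-r+1$ and $D_y=\sum_vq(v)\varphi(r(v))$. Let $g=\log(tr+1-t)$. Then $\mathbb Ee^{g(V)}=1$, and concavity of the logarithm gives $\mathbb E[g(V)|Y=y]\ge tD_y$. Moreover,
$$\tfrac12(1-t)g^2\le\int_0^gze^z\,dz=\varphi(e^g)\le t\varphi(r),$$
so $\mathbb Eg(V)^2\le2tD_y/(1-t)$.

Consider
$$\Psi(U)=\lambda\sum_vg(v)\Big(q(v)+\sqrt{q(v)}\,U_v/s\Big).$$
It equals $\lambda\mathbb E[g(V)|X]$ plus an independent centered normal variable of variance $\lambda^2\mathbb Eg(V)^2/s^2$. Jensen's inequality gives $\mathbb Ee^{\lambda\mathbb E[g(V)|X]}\le1$. By Fact 1,
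$$\mathrm{KL}(q_{U|Y=y}\|q_U)\ge\lambda tD_y-\frac{\lambda^2tD_y}{(1-t)s^2}=\lambda t^2D_y=\kappa D_y.$$
Averaging over $y$ finishes the proof. ∎

### B.3 Proof of Theorem 2(b)

**An extremal label.** Let $Y$ maximize
$$I(Y;V)-\frac1\kappa I(Y;U)-\frac1{8M}I(Y;X).\tag{7}$$
Labels correspond to finite convex decompositions of the law of $X$, and (7) is the average of a continuous function of $P_{X|Y}$. So the maximum is attained, by Carathéodory's theorem and compactness. It is nonnegative, since a constant label gives zero. The hypothesis of the theorem then implies
$$I(X;Y)\le8M\Delta.\tag{8}$$

Fix a value $y$ of positive probability, and work under $P=P_{X|Y=y}$, with $L^2$ norms. For a centered function $g$ of $X$ and small $s$, refine the label by splitting $P$ into $P(1+sg)$ and $P(1-sg)$ with equal weights. For $S=V,U,X$, this increases $I(Y;S)$ by
$$\tfrac12s^2\,\mathbb P(Y=y)\,\|\mathbb E[g|S]\|^2+o(s^2).$$
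The refinement cannot increase (7). Also $\|\mathbb E[g|V]\|^2=\frac1M\sum_j\|\mathbb E[g|X_j]\|^2$. Writing $Tg=\mathbb E[g|U]$, we conclude that for every $j$ and every centered $g$,
$$\|\mathbb E[g|X_j]\|^2\le\langle g,Ag\rangle,\qquad A=\frac M\kappa T^*T+\frac18\,\mathrm{Id}.\tag{9}$$

**Nearly unbiased estimators.** Fix $j$. For $k\in[K]$, let $\pi_k=P(X_j=k)$ and $f=\mathbb 1\{X_j=k\}-\pi_k$. The operator $A$ is positive definite on centered functions, so we may put $g=A^{-1}f$. By (9),
$$\langle f,g\rangle^2=\langle f,\mathbb E[g|X_j]\rangle^2\le\pi_k\langle g,Ag\rangle=\pi_k\langle f,g\rangle.$$
Thus $\langle g,Ag\rangle\le\pi_k$. The bounded functions $h_k=\pi_k+(M/\kappa)Tg$ and $r_k=g/8$ therefore satisfy
$$\mathbb E[h_k(U)|X]=\mathbb 1\{X_j=k\}-r_k(X),\qquad\mathrm{Var}\,h_k\le\frac{\pi_kM}\kappa,\qquad\mathbb Er_k^2\le\frac{\pi_k}8.\tag{10}$$

**A short list for $X_j$.** Put
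$$p_0=6^{-4}/4,\qquad C=8/p_0,\qquad B=(320/p_0)\,e^{2+C\Delta},\qquad L=\lceil BK/\kappa\rceil.$$
If $B>K$, the claimed lower bound is negative, so assume $B\le K$. Define the list $\mathcal L=\{k:|\hat h_k|\ge1/8\}$.

Lemma 5(i) and (10) give $\mathbb E\hat h_k^2\le\pi_k(4+M/(\kappa L))$. Since $M=K^2$, Markov's inequality yields
$$\mathbb E|\mathcal L|\le64(4+K/B)\le320K/B.$$
Also $\sum_kP(|r_k|>1/2)\le1/2$. So with probability at least $1/2$ over $X$, the estimator indexed by the true value $X_j$ has conditional mean at least $1/2$. Lemma 5(ii) gives
$$\mathbb P(X_j\in\mathcal L)\ge\frac{6^{-4}}2-\frac{1600M}{\kappa L^2}\ge2p_0-\frac{1600}{B^2}\ge p_0.$$

**Conclusion.** Average over $y$. The list is a function of $(Y,\mathbf U)$. It contains $X_j$ with probability $p\ge p_0$, and it contains an independent uniform symbol with probability $p'\le320/B$. Data processing gives
$$I(X_j;Y,\mathbf U)\ge p\log(p/p')-p\ge p_0(1+C\Delta)=p_0+8\Delta.$$
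Summing over $j$ and using (1) and (8), we obtain $p_0M\le L\,I(X;U)$. Finally,
$$I(X;U)\ge\frac{p_0\kappa K}{2B}=\kappa K\,\frac{p_0^2}{640}\,e^{-2-C\Delta}\ge\kappa Ke^{-26-C\Delta}.\qquad∎$$

### B.4 Proof of Theorem 3

**(a)** Put $b=\log(2/\varepsilon)$ and $s=4b/\log M$. Use one centered normal unit for each $v\in[M]\times[2]$, with variance $1$ if $v\in\mathcal C(x)$ and $1-s$ otherwise. For large $M$ we have $s\le1/2$, so
$$R(U)=\tfrac M2\big(-s-\log(1-s)\big)\le Ms^2/2=8b^2M/\log^2M.$$

The decoder outputs the index of the largest unit. By symmetry among the correct symbols, its total variation error equals the probability of an incorrect output.

Let $Q$ be the standard normal tail, and choose $z$ with $Q(z)=b/M$. For large $M$ we have $z\ge\sqrt{\log M}$. The probability that no correct unit exceeds $z$ is at most $e^{-b}$. Since $Q(z)e^{z^2/2}$ is decreasing, the probability that some incorrect unit exceeds $z$ is at most $MQ(z)e^{-sz^2/2}\le be^{-2b}$. The error is thus at most $2e^{-b}=\varepsilon$.

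**(b)** Choose $F$ with average error below $\frac12-\gamma$. Put $L=1+\lceil\log^2M\rceil$, $B=e^3/\gamma$ and $G_v=\min(\hat F_v,B/M)$.

Given $x$ and $v\in\mathcal C(x)$, multiply $F_v$ by a constant in $[0,1]$ to obtain a function $h$ with conditional mean $\min(\bar F_v,1/M)$. Then $\hat h\le\hat F_v$. The inequality $\min(y,a)\ge y-y^2/(4a)$ and Lemma 5(iii) give
$$\mathbb E[G_v|X=x]\ge\min(\bar F_v,1/M)-\frac{e^3}{2BM}.$$
By (2), $\mathbb E\sum_jG_{(j,X_j)}\ge\frac12+\frac\gamma2$.

For the opposite direction, write $\mathbb P(X_j=1|\mathbf U)=\frac12+b_j$. Pinsker's inequality and (1) give $2\sum_j\mathbb Eb_j^2\le L\,I(X;U)$. Since $\sum_vG_v\le1$ and $0\le G_v\le B/M$,
$$\mathbb E\sum_jG_{(j,X_j)}\le\frac12+\frac BM\sum_j\mathbb E|b_j|\le\frac12+B\sqrt{\frac{L\,I(X;U)}{2M}}.$$
Comparing the two bounds yields $I(X;U)\ge\gamma^4M/(2e^6L)$, and $2e^6<1000$. ∎

## Appendix C Auxiliary Results

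Facts 2 and 3 can be found in O'Donnell (2014, Chapters 8–11).

**Fact 1 (Donsker–Varadhan).** For $P$-integrable $\Psi$, $\ \mathbb E_P\Psi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\Psi$.

**Fact 2 (Hoeffding decomposition).** A square-integrable function of independent variables $U_1,\dots,U_d$ has an orthogonal decomposition $h=\sum_{S\subseteq[d]}h_S$ with $\mathbb E[h|(U_t)_{t\in S'}]=\sum_{S\subseteq S'}h_S$. In particular, $\sum_t\mathrm{Var}\,\mathbb E[h|U_t]\le\mathrm{Var}\,h$.

**Fact 3 (Gaussian noise and hypercontractivity).** Let $Z,Z'$ be jointly Gaussian standard vectors with cross-covariance $\rho\,\mathrm{Id}$. If $h\in L^2$ has Hermite components $h_{(k)}$, then
$$\mathbb E[h(Z)h(Z')]=\sum_k\rho^k\,\mathbb Eh_{(k)}^2\le\|h\|_{1+|\rho|}^2.$$
A polynomial $f$ of degree at most $k$ satisfies $\mathbb Ef(Z)^4\le9^k(\mathbb Ef(Z)^2)^2$.

**Fact 4 (Spherical moments).** A coordinate $\xi$ of a uniform unit vector in $\mathbb R^{L-1}$ is symmetric, with $\mathbb E\xi^{2k}=\prod_{i=0}^{k-1}\frac{2i+1}{L-1+2i}$. Consequently $\mathbb Ee^{s\xi}\le e^{s^2/(2(L-1))}$.

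## References

Achille A, Soatto S (2018). Information dropout: learning optimal representations through noisy computation. *IEEE Trans. Pattern Anal. Mach. Intell.* 40.

Axelrod B, Garg S, Han Y, Sharan V, Valiant G (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

Harsha P, Jain R, McAllester D, Radhakrishnan J (2010). The communication complexity of correlation. *IEEE Trans. Inf. Theory* 56.

Kawaguchi K, Deng Z, Ji X, Huang J (2023). How does information bottleneck help deep learning? *ICML*.

Le Cam L (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Li CT, El Gamal A (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64.

Makur A, Polyanskiy Y (2018). Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inf. Theory* 64.

Montúfar G (2015). Universal approximation of Markov kernels by shallow stochastic feedforward networks. arXiv:1503.07211.

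O'Donnell R (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Oufkir A, Fawzi O, Berta M (2024). Optimality of meta-converse for channel simulation. arXiv:2410.08140.

Sefidgaran M, Zaidi A, Krasnowski P (2023). Minimum description length and generalization guarantees for representation learning. *NeurIPS*.

Shamir O, Sabato S, Tishby N (2010). Learning and generalization with the information bottleneck. *Theor. Comput. Sci.* 411.

Tishby N, Pereira FC, Bialek W (1999). The information bottleneck method. *Allerton Conference*.

Vera M, Rey Vega L, Piantanida P (2020). The role of mutual information in variational classifiers. arXiv:2010.11642.

Witsenhausen HS, Wyner AD (1975). A conditional entropy bound for a pair of discrete random variables. *IEEE Trans. Inf. Theory* 21.
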